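\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\bo}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Optimal MDP Control under Temporal Logic\\ and Relaxed Waiting-Time Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the control of a finite Markov Decision Process (MDP) with positive costs. The goal is to minimize the average cost per cycle while a Linear Temporal Logic (LTL) formula holds almost surely and each of $k$ regions meets its own bound on the mean waiting time until its next visit. Given a deterministic Rabin automaton for the formula, we synthesize in expected polynomial time a randomized policy that satisfies the formula, costs at most $1+\varepsilon$ times the constrained optimum, and exceeds the waiting-time bounds by a factor $O(\log^8(2nD\kappa/\varepsilon))$. Here $n$ is the size of the product MDP, $D$ bounds the diameters of its accepting maximal end components, and $\kappa$ is the ratio of the largest cost to the smallest. The factor depends neither on $k$ nor on the bounds. The result follows from a structural theorem. For any irreducible vector of long-run state-control frequencies, one policy with these frequencies is nearly the fastest such policy for every set of states at once, up to a factor polylogarithmic in the size of the MDP and in a congestion parameter of the frequencies.
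\end{abstract}

\section{Introduction}

This paper concerns persistent tasks for a robot modeled as a finite Markov Decision Process (MDP). In monitoring and data gathering, the robot must obey logical rules, keep its running cost low, and come back to many regions in good time. Some regions are usually far more urgent than others.

Ding, Smith, Belta and Rus \cite{DSBR} addressed the first two requirements. They expressed the rules in Linear Temporal Logic (LTL) and proposed to minimize the average cost per cycle (ACPC), where a cycle ends whenever one designated proposition holds. Their algorithm is optimal under restrictions, which Svore\v{n}ov\'a, \v{C}ern\'a and Belta removed \cite{SCB}; see also \cite{Eff}. However, LTL only asks that the other regions be visited infinitely often, and an optimal policy may leave them unattended for longer and longer periods. Lower bounds on visit frequencies can be imposed by linear programming \cite{BBCFK}, but they do not prevent this, because the visits may come in bursts.

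Revisit times have been studied directly in simpler models. For point targets in an undirected graph, Alamdari, Fata and Smith \cite{AFS} gave logarithmic approximations for the maximum weighted time between visits; see also \cite{KK}. Surveillance by optimized Markov chains is surveyed in \cite{DB}. For a single tour through all targets of an MDP, Nawaz and Ornik \cite{NO} gave an exponential-time exact method and a heuristic. Recent work gives approximation algorithms for finite-horizon MDPs with submodular rewards \cite{RZ}, and a polynomial-time $O(\log^2k)$-approximation for one tour through $k$ regions of a directed graph \cite{GST}.

A single tour treats all regions alike. With unequal urgencies, a long errand has to be interrupted to serve the urgent regions. In an undirected graph the robot can afterwards retrace its steps. In a directed or stochastic model it may be unable to return to the point of interruption in any reasonable time. We know of no earlier polylogarithmic guarantee for unequal waiting-time bounds in MDPs, or even in directed graphs.

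We make two contributions. The first is structural (Theorem \ref{thm:sim}). Once the long-run frequencies of the state-control pairs are fixed, the regions almost cease to compete: a single policy serves every set of states, on every time scale, within a polylogarithmic factor of a policy with the same frequencies designed for that set alone. The second is algorithmic (Theorem \ref{thm:main}). The ACPC depends only on the frequencies. We can therefore optimize it by linear programming under the LTL constraint, and then meet any number of waiting-time bounds up to a polylogarithmic factor. Both factors involve the logarithm of a diameter or congestion parameter, as well as that of the size of the model.

Several ideas in the proof come from elsewhere. Adding memory to speed up a chain while keeping its flows is the lifting method of \cite{DHN,CLP}. Our use of a random projection, a single flow and an adversarial matching follows the cut-matching game \cite{KRV}. The decomposition across scales in Proposition \ref{prop:core} is the standard one of real interpolation \cite{BL}, and Proposition \ref{prop:contract} is in the spirit of weak Poincar\'e inequalities \cite{RW}. What we add is a way to carry out these steps for controlled stochastic transitions, with routines that can interrupt each other without losing their guarantees.

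Sec.~\ref{sec:pre} fixes notation, and Sec.~\ref{sec:prob} states the problem and the main theorem. Sec.~\ref{sec:sim} proves the structural theorem. Sec.~\ref{sec:ltl} adds the cost and the LTL constraint. Sec.~\ref{sec:case} specializes the results to patrolling on graphs, and Sec.~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Linear Temporal Logic}

LTL formulas over a set $\Pi$ of propositions are interpreted on infinite words over $2^\Pi$ \cite{BK}. The formula $\Box\Diamond\pi$ says that $\pi$ holds infinitely often. Every formula $\phi$ is recognized by a deterministic Rabin automaton (DRA) $\mathcal R_\phi$. Such an automaton has a list of pairs $(L,K)$ of sets of states, and it accepts when, for some pair, $L$ is visited finitely often and $K$ infinitely often. We regard $\mathcal R_\phi$ as part of the input.

\subsection{Markov Decision Processes and waiting times}

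A labeled MDP $\mathcal M=(S,U,P,s_0,\Pi,\mathcal L,g)$ has finite sets of states $S$ and controls $U$, transition probabilities $P(s,u,s')$, an initial state $s_0$, a labeling $\mathcal L:S\to2^\Pi$, and costs $g(s,u)>0$. All numbers are rational. We write $E$ for the set of available state-control pairs, and every state has at least one control. A policy may randomize and may depend on the whole history. It induces a probability measure on runs $s_0u_0s_1u_1\ldots$, whose indices are called stages.

\begin{definition}[Waiting time]
For a run and a set $A\subseteq S$, let $\tau_A(t)=\inf\{r\ge0:s_{t+r}\in A\}$. The mean waiting time of $A$ is
\[
w(A)=\limsup_{N\to\infty}\frac1N\sum_{t<N}\tau_A(t).
\]
\end{definition}

Thus $w(A)$ is the average delay before an event occurring in $A$ is noticed. For a measure $\nu$ and a function $h$ on $S$ we write $\nu(h)=\sum_v\nu(v)h(v)$. Positive and negative parts are denoted $h^+$ and $h^-$, and $|\cdot|$ is the Euclidean norm.

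\section{Problem Formulation}\label{sec:prob}

As in \cite{DSBR}, let $\phi=\Box\Diamond\pi\wedge\psi$, where $\psi$ is any LTL formula. Let $S_\pi$ be the set of states labeled with $\pi$, and let $C(N)$ be one plus the number of visits to $S_\pi$ up to stage $N$. The ACPC of a policy is
\[
J=\limsup_{N\to\infty}\mathbb E\left[\frac{\sum_{t=0}^Ng(s_t,u_t)}{C(N)}\right].
\]

\begin{problem}\label{prob:main}
Given regions $A_1,\dots,A_k\subseteq S$ and rational bounds $W_1,\dots,W_k\ge1$, minimize $J$ over the policies under which, almost surely, $\phi$ holds and $w(A_i)\le W_i$ for all $i$.
\end{problem}

Let $J^\star$ be the infimum, with $J^\star=\infty$ if there is no such policy. The case $k=0$ is the problem of \cite{DSBR}.

Let $n$ be the number of state-control pairs of the product $\mathcal M\times\mathcal R_\phi$. Let $D$ be the maximum of $1$ and the diameters of its accepting maximal end components (see Sec.~\ref{sec:prod}). Let $\kappa=\max g/\min g$.

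\begin{theorem}\label{thm:main}
There is a Las Vegas algorithm that takes $\mathcal M$, $\mathcal R_\phi$, the regions, the bounds and a rational $\varepsilon\in(0,1]$, and runs in expected time polynomial in their bit length. It either reports correctly that $J^\star=\infty$, or returns a randomized finite-memory policy such that
\begin{enumerate}
\item $\phi$ holds almost surely;
\item $J$ is finite and $J\le(1+\varepsilon)J^\star$;
\item almost surely, $w(A_i)\le O(\log^8(2nD\kappa/\varepsilon))\,W_i$ for all $i$.
\end{enumerate}
The implied constant is absolute.
\end{theorem}

\begin{remark}[The guarantee]
Only the waiting-time bounds are relaxed, and the cost is compared with the optimum for the original bounds. We constrain the mean waiting time because, in a noisy model, the longest gap between visits is often unbounded under every policy. Theorem \ref{thm:sim} also gives tail bounds, and Corollary \ref{cor:graph} gives worst-case bounds on graphs.
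\end{remark}

\section{Solving the waiting-time problem for given frequencies}\label{sec:sim}

In this section there are no costs or labels. For $y:E\to\R$ and $h:S\to\R$, define
\[
\partial y(v)=\sum_uy(v,u)-\sum_{(v',u)\in E}y(v',u)P(v',u,v),\qquad
\nabla h(v,u)=h(v)-\sum_{v'}P(v,u,v')h(v').
\]
Then $\sum_ey(e)\nabla h(e)=\sum_v\partial y(v)h(v)$. Both operators act coordinatewise on vector-valued functions. A \emph{frequency vector} is a probability vector $x$ on $E$ with $\partial x=0$. Its state marginal is $\nu(v)=\sum_ux(v,u)$.

\subsection{A lower bound and a nearly matching policy}

\begin{definition}[Certificate]
For $A\subseteq S$ and $T\ge1$, an $(A,T)$-certificate for $x$ is a pair $\theta\in\R_{\ge0}^E$, $q\in\R_{\ge0}^S$ with
\begin{equation}\label{eq:cert}
\theta\le Tx,\qquad \partial\theta(v)+q(v)\ge\nu(v)\quad(v\notin A).
\end{equation}
Let $p_x(A,T)$ be the least possible value of $\sum_vq(v)$.
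\end{definition}

A certificate routes all of $\nu$ except $q$ into $A$, using capacities $Tx$. The number $p_x(A,T)$ lies in $[0,1]$, is nonincreasing in $A$ and $T$, and is convex in $x$.

\begin{proposition}\label{prop:lower}
Under any policy, almost every run has the following property. Suppose that the empirical frequencies of the pairs in the first $N$ stages converge to $x$ along a sequence of values of $N$. Then $x$ is a frequency vector and, along that sequence,
\[
p_x(A,T)\le\liminf\frac1N\#\{t<N:\tau_A(t)>T\}
\]
for all $A$ and all integers $T\ge1$. Consequently $\sum_{j\ge0}2^jp_x(A,2^j)\le2w(A)$.
\end{proposition}

\begin{proof}
Fix $A$ and $T$. Let $c_r$ count the stages $t\ge0$ with $r-T<t\le r$ and $s_t,\dots,s_r\notin A$. Put $\theta_N=\frac1N\sum_{r<N}c_r\bo_{(s_r,u_r)}$. The number $c_r$ is at most $T$ and is known at stage $r$. By the strong law for bounded martingale differences, almost surely
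\[
\partial\theta_N=\frac1N\sum_{r<N}c_r(\bo_{s_r}-\bo_{s_{r+1}})+o(1)
=\frac1N\sum_{t<N}\big(\bo_{s_t}-\bo_{s_{t+\min(\tau_A(t),T)}}\big)+o(1).
\]
The second equality follows by grouping the terms according to $t$ and telescoping. The subtracted state lies outside $A$ exactly when $\tau_A(t)>T$. Let $q_N$ be $1/N$ times the sum of the indicators of those subtracted states. Every limit point of $(\theta_N,q_N)$ along the sequence satisfies \eqref{eq:cert}. The same strong law with $c_r=1$ gives $\partial x=0$. The last claim follows from $\sum_{j:2^j<\tau}2^j\le2\tau$.
\end{proof}

For the rest of the section, fix a frequency vector $x$ and an integer $d\ge0$ such that
\begin{equation}\label{eq:conn}
p_x(\{v\},2^d)=0\quad\text{for all }v\in S,
\end{equation}
and put $\ell=16+d+\lceil\log_2|E|\rceil$. Such a $d$ exists whenever $\nu>0$ and the chain that applies $u$ at $v$ with probability $x(v,u)/\nu(v)$ is irreducible. Indeed, we can take for $\theta$ the expected pair counts of this chain, started from $\nu$ and stopped at the target.

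\begin{theorem}\label{thm:sim}
Assume \eqref{eq:conn}, and let $A_1,\dots,A_k$ be nonempty sets of states. There is a randomized finite-memory policy under which, from any initial state, the following hold almost surely.
\begin{enumerate}
\item The empirical frequencies converge to $x$, and every state is visited infinitely often.
\item For all $i$, all $0\le j\le d$ and all integers $m\ge1$, the long-run fraction of stages $t$ with $\tau_{A_i}(t)>2^{30}\ell^6m\,2^j$ is at most
\[
1600\,\ell\,p_x(A_i,2^j)+5(10/11)^m.
\]
\item For all $i$, $\ w(A_i)\le O(\ell^8)\big(1+\sum_{j=0}^d2^jp_x(A_i,2^j)\big)$.
\end{enumerate}
For rational $x$, the policy can be computed in expected time polynomial in $k$, $\ell$ and the bit lengths of $P$ and $x$.
\end{theorem}

The bounds do not involve $k$, so the list may contain every nonempty set. Together with Proposition \ref{prop:lower}, this gives the following existence statement.

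\begin{corollary}
Assume \eqref{eq:conn}. There is one finite-memory policy with frequencies $x$ that has the following property for every $A\subseteq S$ and every $W\ge1$. If some policy almost surely has frequencies $x$ and $w(A)\le W$, then this policy almost surely has $w(A)\le O(\ell^8)W$.
\end{corollary}

To prove Theorem \ref{thm:sim} we build one routine for each time scale $2^j$. A routine follows a randomly chosen subflow $y\le x$ for a while. Faster routines interrupt it and displace the robot, so we cannot prescribe which starting point leads to which endpoint. We can only prescribe the distributions of the starting points and of the endpoints. The next subsection shows that this is enough.

\subsection{Subflows that force displacement}

For a function $Z$ from $S$ to a Euclidean space, let
\[
V(Z)=\sum_ex(e)|\nabla Z(e)|,\qquad \|Z\|_\infty=\max_v|Z(v)|.
\]
The map $V$ is a seminorm. For scalar $h$, the condition $\partial x=0$ gives $V(h)=2\sum_ex(e)(\nabla h(e))^+$. We need three consequences.

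First, $(\nabla(h^+))^+\le(\nabla h)^+$ pointwise, so $V(h^+)\le V(h)$.

Second, convexity gives $\nabla(|Z|^2)(v,u)\le2\ip{Z(v)}{\nabla Z(v,u)}$. If $Z=(Z^1,\dots,Z^k)$ is split into blocks of coordinates, we apply this to each block and use Cauchy--Schwarz to get
\begin{equation}\label{eq:square}
\sum_iV(|Z^i|^2)\le4\|Z\|_\infty V(Z).
\end{equation}

Third, if $(\theta,q)$ is an $(A,T)$-certificate and $h\ge0$ vanishes on $A$, then
\begin{equation}\label{eq:test}
\nu(h)\le\sum_e\theta(e)\nabla h(e)+q(h)\le\tfrac T2V(h)+q(h).
\end{equation}

Take $h=1-\bo_v$ in \eqref{eq:test}. Since $V(h)=V(\bo_v)\le2\nu(v)$, assumption \eqref{eq:conn} yields $\nu(v)\ge2^{-d-1}$. Next take for $h$ the indicator of the states that cannot reach $v$ using pairs in the support of $x$. Then $V(h)=0$, so there are no such states. Hence the chain defined by $x$ is irreducible.

Fix $T=2^j$ with $0\le j\le d$, and put
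\[
\gamma=\gamma_j=2^{-23}\ell^{-5}\,2^{-j}.
\]
Let $q_i$ come from an optimal $(A_i,T)$-certificate. For $0\le y\le x$, a \emph{coupling for $y$} is a nonnegative measure $\rho$ on $S\times S$ with first marginal $(\partial y)^++\gamma\nu$ and second marginal $(\partial y)^-+\gamma\nu$.

\begin{proposition}\label{prop:core}
Let $G=(G^1,\dots,G^k)$ be a vector-valued function on $S$ such that $G^i$ vanishes on $A_i$,
\[
\nu(|G|^2)=1,\qquad\text{and}\qquad\sum_iq_i(|G^i|^2)\le\frac1{200\ell}.
\]
Then there is $y$ with $0\le y\le x$ such that every coupling $\rho$ for $y$ satisfies
\[
\sum_{v,v'}\rho(v,v')|G(v)-G(v')|^2\ge4\gamma.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: selecting an amplitude.} We have $|G|^2\le2^{d+1}$. The states with $|G|<1/2$ contribute at most $1/4$ to $\nu(|G|^2)$. The others lie in at most $\ell$ shells $\{2a\le|G|<4a\}$, with $a=\frac14,\frac12,1,\ldots$. So for one such $a$,
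\begin{equation}\label{eq:shell}
a^2\,\nu\{|G|\ge2a\}\ge\frac3{64\ell},\qquad a^2\le2^\ell.
\end{equation}
Let $\bar G(v)$ have the direction of $G(v)$ and the length $\min\{a,(|G(v)|-a)^+\}$. This radial map is $1$-Lipschitz, so $|\bar G(v)-\bar G(v')|\le|G(v)-G(v')|$. Moreover $|\bar G^i|\le|G^i|$ for each $i$, and $|\bar G|\le a$, with equality where $|G|\ge2a$. By Markov's inequality, $\nu\{\bar G\ne0\}\le a^{-2}$.

\emph{Step 2: selecting a precision.} Define
\[
\mathcal K(\delta)=\min\{V(Z):\|Z-\bar G\|_\infty\le\delta\},\qquad
\Lambda=4\ell,\qquad\delta_s=\frac{a}{\Lambda2^s},\qquad\omega=256\ell^2\gamma.
\]
We claim that $\mathcal K(\delta_s)>\omega/\delta_s$ for some $0\le s<\Lambda$. Suppose not. Let $Z_s$ attain $\mathcal K(\delta_s)$ for $s<\Lambda$, and let $Z_\Lambda=\bar G$. Since $V(\bar G)\le2a$ and $T\le2^{\ell-16}$, we have $\delta_\Lambda V(\bar G)\le2^{-3\ell}\le\omega$. Thus $V(Z_s)\le\omega/\delta_s$ for all $s\le\Lambda$. The differences $\Delta_s=Z_s-Z_{s-1}$, for $1\le s\le\Lambda$, satisfy
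\[
\|\Delta_s\|_\infty\le3\delta_s,\qquad V(\Delta_s)\le\frac{3\omega}{2\delta_s}.
\]
Consider the test functions
\[
h_i=\Big(\tfrac12|Z_0^i|^2-\Lambda\sum_{s=1}^\Lambda|\Delta_s^i|^2\Big)^+.
\]
Since $Z_0=\bar G-\sum_s\Delta_s$, Cauchy--Schwarz gives $|Z_0^i|^2\le2|\bar G^i|^2+2\Lambda\sum_s|\Delta_s^i|^2$. Hence $0\le h_i\le|G^i|^2$, and $h_i$ vanishes on $A_i$. At a state with $|\bar G|=a$,
\[
\sum_ih_i\ge\tfrac12(a-\delta_0)^2-3\Lambda\delta_0^2\ge a^2/3.
\]
By \eqref{eq:shell}, it follows that $\sum_i\nu(h_i)\ge1/(64\ell)$. On the other hand, $\|Z_0\|_\infty\le2a$, and \eqref{eq:square} gives
\[
\sum_iV(h_i)\le2\|Z_0\|_\infty V(Z_0)+4\Lambda\sum_s\|\Delta_s\|_\infty V(\Delta_s)
\le4\Lambda\omega+18\Lambda^2\omega\le20\Lambda^2\omega.
\]
Summing \eqref{eq:test} over $i$, we obtain
\[
\frac1{64\ell}\le10T\Lambda^2\omega+\frac1{200\ell}=\frac{10}{2048\,\ell}+\frac1{200\ell}<\frac1{100\ell}.
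\]
This contradiction proves the claim. Fix such a $\delta=\delta_s$, and note that $\delta\le a$.

\emph{Step 3: a vector-valued flow.} Write $V(Z)$ as the maximum of $\sum_e\ip{\Phi(e)}{\nabla Z(e)}=\sum_v\ip{\partial\Phi(v)}{Z(v)}$ over all $\Phi$ with $|\Phi(e)|\le x(e)$. By the minimax theorem,
\[
\mathcal K(\delta)=\max_\Phi\Big[\sum_e\ip{\Phi(e)}{\nabla\bar G(e)}-\delta\sum_v|\partial\Phi(v)|\Big].
\]
A maximizer therefore satisfies
\begin{equation}\label{eq:beta}
\beta:=\sum_e\ip{\Phi(e)}{\nabla\bar G(e)}\ge\frac\omega\delta+\delta\sum_v|\partial\Phi(v)|.
\end{equation}

\emph{Step 4: projection.} Let $\xi$ be a vector of independent uniform signs. A polynomial of degree at most two in $\xi$ is at least its mean with probability at least $e^{-4}/4$ \cite[Theorem 9.24]{OD}. With this probability,
\begin{equation}\label{eq:proj}
\sum_e\ip\xi{\Phi(e)}\ip\xi{\nabla\bar G(e)}\ge\beta.
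\end{equation}
For a fixed vector $b$, Hoeffding's inequality shows that $|\ip\xi b|\le2\sqrt\ell\,|b|$ except with probability $2e^{-2\ell}$. Apply this to all the vectors $\Phi(e)$, $\partial\Phi(v)$ and $\bar G(v)-\bar G(v')$, of which there are at most $3|E|^2\le3\cdot4^{\ell-16}$. With probability at least $1/250$, all these bounds and \eqref{eq:proj} hold together. For such a $\xi$, set
\[
y=\frac x2+\frac{\ip\xi\Phi}{4\sqrt\ell},\qquad h=\ip\xi{\bar G}.
\]
Then $0\le y\le x$, and \eqref{eq:beta} gives $\sum_v|\partial y(v)|\le\beta/(2\delta)$.

Let $\rho$ be any coupling for $y$. Its marginals and \eqref{eq:proj} give
\[
\sum_{v,v'}\rho(v,v')(h(v)-h(v'))=\sum_v\partial y(v)h(v)\ge\frac\beta{4\sqrt\ell}.
\]
A pair contributes only if $\bar G$ is nonzero at one of its ends. Such pairs have $\rho$-mass at most
\[
\sum_v|\partial y(v)|+\frac{2\gamma}{a^2}\le\frac\beta{2\delta}+\frac\omega{2\delta^2}\le\frac\beta\delta.
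\]
By Cauchy--Schwarz, $\sum\rho(v,v')(h(v)-h(v'))^2\ge\delta\beta/(16\ell)\ge\omega/(16\ell)$. Finally, $(h(v)-h(v'))^2\le4\ell|G(v)-G(v')|^2$ and $\omega/(64\ell^2)=4\gamma$.
\end{proof}

\subsection{Routines}

It is convenient to describe the controller by competing exponential clocks. Their \emph{internal time} is only a device for randomization. A stage of the MDP elapses only when a control is applied.

\begin{definition}[Routine]\label{def:routine}
Routine $j$ is specified by finitely many vectors $0\le y_r\le x$, $r\ge1$, and positive weights $\alpha_r$ with sum $1/2$. Put $\alpha_0=1/2$ and $y_0=x-2\sum_{r\ge1}\alpha_ry_r$. When called, the routine draws a mode $r\ge0$ with law $\alpha$. At state $v$ in mode $r$, the following events compete.
\begin{enumerate}
\item Apply control $u$, at rate $y_r(v,u)/\nu(v)$.
\item If $r\ge1$, switch to mode $0$ at rate $(\partial y_r)^-(v)/\nu(v)$. If $r=0$, switch to mode $r'\ge1$ at rate $2\alpha_{r'}(\partial y_{r'})^+(v)/\nu(v)$.
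\item For each $j'<j$, call routine $j'$ at rate $\gamma_{j'}/\ell$. The caller is suspended. It resumes in the same mode, at the state where the call returns.
\item Return, at rate $\gamma_j$.
\end{enumerate}
\end{definition}

Note that $0\le y_0\le x$ and $\sum_{r\ge0}\alpha_ry_r=x/2$. Events 1 and 2 together preserve $\nu\times\alpha$. Indeed, in a mode $r\ge1$ the switches supply the net outflow $\alpha_r\partial y_r$ caused by event 1. In mode $0$ they do the same, because $\alpha_0\partial y_0=-\sum_{r\ge1}\alpha_r\partial y_r$.

Let $R_j(v,v')$ be the probability that routine $j$, called at $v$, returns at $v'$. By induction, $\nu R_j=\nu$. To see this, view each call as an instantaneous jump with kernel $R_{j'}$. Then events 1--3 preserve $\nu\times\alpha$, and the return occurs at an independent exponential time.

Suppose that routines $0,\dots,j-1$ are fixed, and write $\gamma=\gamma_j$. For $0\le y\le x$, consider the chain on $S$ driven by event 1 with the vector $y$ and by event 3, and killed at rate $\gamma+(\partial y)^-/\nu$. Start it from the measure $(\partial y)^++\gamma\nu$. The measure $\nu$ solves the balance equations of this transient chain, so it is the expected occupation measure. Let $\rho_y(v,v')$ be the mass that starts at $v$ and is killed at $v'$. Then $\rho_y$ is a coupling for $y$. Put
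\[
\cE_y(G)=\sum_{v,v'}\rho_y(v,v')|G(v)-G(v')|^2.
\]
This form depends on $y$ and on the faster routines. It depends neither on the other modes of routine $j$ nor on any slower routine. We can therefore choose the routines one after another.

\begin{proposition}\label{prop:mix}
The vectors and weights of routine $j$ can be chosen, in expected polynomial time for rational data, so that for every $i$ and every $z:S\to\R$ vanishing on $A_i$,
\begin{equation}\label{eq:poinc}
\sum_{r\ge1}\alpha_r\cE_{y_r}(z)\ge\gamma\big(\nu(z^2)-400\,\ell\,q_i(z^2)\big).
\end{equation}
\end{proposition}

\begin{proof}
We may discard any $A_i$ equal to $S$, and assume that some set remains. Let $\mathcal Y$ be the compact convex set of tuples $Y=(Y_1,\dots,Y_k)$ of positive semidefinite matrices, with $Y_i$ indexed by $S\setminus A_i$ and $\sum_{i,v}\nu(v)Y_i(v,v)=1$. Write $Y_i$ as the Gram matrix of a function $G^i$, extended by zero on $A_i$. The quantity
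\[
F_y(Y)=\gamma^{-1}\cE_y(G)+800\,\ell\sum_iq_i(|G^i|^2)
\]
is linear in $Y$, and it lies between $0$ and $2^{O(\ell)}$ on $\mathcal Y$.

For every $Y\in\mathcal Y$ there is a $y$ with $F_y(Y)\ge4$. Either the second term is already at least $4$, or Proposition \ref{prop:core} applies. Its proof is a randomized procedure for finding $y$: factor $Y$, choose $a$, solve the convex program of Step 3 for each $\delta_s$, and sample $\xi$. We evaluate $F_y(Y)$ and repeat until the trial succeeds, which takes a constant expected number of trials.

Use this procedure as a separation oracle in the ellipsoid method \cite{GLS} for the empty set $\{Y\in\mathcal Y:F_y(Y)\le7/2\text{ for all }y\}$. After polynomially many cuts, the vectors $y_r$ found so far satisfy $\max_rF_{y_r}\ge3$ throughout $\mathcal Y$. Otherwise a copy of $\mathcal Y$, shrunk by a factor $2^{-O(\ell)}$ about a violating point, would survive all cuts, contrary to the volume bound.

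By the minimax theorem, some convex combination of the $F_{y_r}$ is at least $3$ on $\mathcal Y$. The minimum of a combination over $\mathcal Y$ is a least eigenvalue and is concave in the weights. Convex programming thus finds rational weights $2\alpha_r$ for which it is at least $2$. Taking a rank-one matrix in block $i$ and zero in the other blocks gives \eqref{eq:poinc}.

The gaps between $4$, $7/2$, $3$ and $2$ allow all computations to use polynomially many bits. In particular, $R_j$ and $\rho_y$ are obtained from the earlier kernels by linear systems whose inverses have maximum row sum at most $1/\gamma_j$. Errors therefore grow by a factor $2^{O(\ell)}$ per routine, and there are at most $\ell$ routines. We round each $y_r$ to a short rational vector in $[0,x]$. The invariance of $\nu\times\alpha$ holds exactly for any such choice.
\end{proof}

Fix $A=A_i$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$ or of $L^2(\nu\times\alpha)$, as appropriate. For $f:S\to[0,1]$, let $Bf(v)$ be the expectation of $f$ at the return of routine $j$ called at $v$. Here an execution counts as zero if it is ever at a state of $A$ while routine $j$ is active in mode $0$. Let $B^*$ be the adjoint of $B$ in $L^2(\nu)$.

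\begin{proposition}\label{prop:contract}
Put $b=400\,\ell\,p_x(A,2^j)$. For $0\le f\le1$ we have $0\le Bf\le1$ and
\[
11\|Bf\|^2\le10\|f\|^2+2b.
\]
The same holds for $B^*$.
\end{proposition}

\begin{proof}
Let $H(v,r)$ be the expectation defining $Bf(v)$ when the initial mode is $r$. Thus $Bf=\sum_r\alpha_rH(\cdot,r)$. Put $z=H(\cdot,0)$, which takes values in $[0,1]$ and vanishes on $A$. Put $\Gamma=\|f\|^2-\|Bf\|^2$.

Let $\mathcal G$ be the generator of events 1--3, with calls viewed as jumps. Outside $A\times\{0\}$ we have $\mathcal GH+\gamma(f-H)=0$, and on that set $H=0$. Hence $\ip H{\mathcal GH+\gamma(f-H)}=0$. Since $\|H-Bf\|^2=\|H\|^2-\|Bf\|^2$, this can be written as
\begin{equation}\label{eq:energy}
-2\ip H{\mathcal GH}+\gamma\|f-H\|^2+\gamma\|H-Bf\|^2=\gamma\Gamma.
\end{equation}

We read \eqref{eq:energy} on a network. Its inner nodes $(v,r)$ have values $H(v,r)$ and are joined by the stationary flows of $\mathcal G$. For each $v$, add an entry node with value $Bf(v)$ and an exit node with value $f(v)$. Send flow $\gamma\nu(v)\alpha_r$ from this entry node to $(v,r)$, and the same flow from $(v,r)$ to this exit node. The energy of an edge is its flow times the squared difference of the values at its ends. The left side of \eqref{eq:energy} is the total energy.

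Let $I_1$ be the energy of the edges incident with modes $r\ge1$. The entry and exit edges of mode $0$ have energies
\[
I_2=\tfrac\gamma2\|Bf-z\|^2,\qquad I_3=\tfrac\gamma2\|f-z\|^2.
\]
So $I_1+I_2+I_3\le\gamma\Gamma$.

The flow through a mode $r\ge1$ decomposes into passages of the killed chain, whose initial and final states have joint measure $\alpha_r\rho_{y_r}$. After the first edge of a passage, the node values form a bounded martingale. By orthogonality of its increments, $I_1$ is the total, over all passages, of the squared difference between the initial and the final value.

A passage from $v$ to $v'$ has initial value $z(v)$ or $Bf(v)$, and final value $z(v')$ or $f(v')$. The passages that start at the entry node of $v$ have total mass $\gamma\nu(v)/2$, and likewise for the exit nodes. Replacing all these values by those of $z$ gives
\[
\sum_{r\ge1}\alpha_r\cE_{y_r}(z)\le3(I_1+I_2+I_3)\le3\gamma\Gamma.
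\]
By \eqref{eq:poinc} and $z^2\le1$, we get $\|z\|^2\le3\Gamma+b$. Also $\|Bf-z\|^2\le2\Gamma$. Therefore
\[
\|Bf\|^2\le2\|z\|^2+2\|Bf-z\|^2\le10\Gamma+2b,
\]
which is the claimed inequality.

The operator $B^*$ arises from the same construction with the time reversal of $\mathcal G$. This reverses all flows and passages, and so transposes each $\rho_{y_r}$. The forms $\cE_{y_r}$ are unchanged, and the same proof applies.
\end{proof}

\subsection{Combining the routines}

\begin{proof}[Proof of Theorem \ref{thm:sim}]
Choose routines $0,\dots,d$ in this order by Proposition \ref{prop:mix}. The policy runs a main loop that never returns. It applies $u$ at $v$ at rate $x(v,u)/(2\nu(v))$, and it calls each routine $j$ at rate $\gamma_j/\ell$. The memory is the stack of pending calls with their modes.

\emph{Stationary law.} The state and the stack form a finite continuous-time Markov chain. It is irreducible, because the stack can be emptied and rebuilt, and the chain defined by $x$ is irreducible. Let $\mu$ give a configuration a mass proportional to $\nu(v)\prod(\alpha_r/\ell)$, with one factor for each pending call. Calls and returns are in detailed balance for $\mu$, and events 1 and 2 preserve it. So $\mu$ is the stationary law.

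Under $\mu$, the pair $e$ is used at rate $x(e)/2$. Since $\nu>0$, this proves item 1.

\emph{Avoiding $A_i$ during many calls.} Fix $i$ and $j$, and start the chain from $\mu$. The set of pending routines evolves at rates that depend on neither the state nor the modes. Take its trajectory and collapse each call of routine $j$ made after time $0$, together with its nested calls, to a marked instant. Condition on the collapsed trajectory.

Under this conditioning, the collapsed calls are still fresh executions of routine $j$. They act on the state and leave the modes of their callers unchanged. Before the first mark and between marks, the state and the modes evolve by Markov operators that carry product laws $\nu\times\prod\alpha$ to product laws. This is so because events 1 and 2 preserve such a law, a call appends an independent mode, and a return deletes one. These operators and their adjoints are $L^2$ contractions that preserve the range $[0,1]$.

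The conditional probability of avoiding $A_i$ during the first $2m$ marked calls is therefore at most
\[
\ip\bo{BP_1BP_2\cdots P_{2m-1}B\bo},
\]
where the $P_s$ are such operators and $B$ acts on the state coordinate. Proposition \ref{prop:contract} applies for each fixed value of the modes. Move the first $m$ factors $B$, with the operators between them, to the left side of the inner product. By induction, each side then has squared norm at most $(10/11)^m+2b$. By Cauchy--Schwarz, the probability is at most $(10/11)^m+2b$.

\emph{Duration of the calls.} Let $t_s$ be the mean internal duration of a call of routine $s$, including nested calls. Then
\[
\gamma_st_s=1+\frac1\ell\sum_{s'<s}\gamma_{s'}t_{s'}=(1+1/\ell)^s\le e.
\]
From any configuration, the pending calls of routines $s\le j$ finish in mean time at most $\sum_{s\le j}e/\gamma_s\le2e/\gamma_j$. Routine $j$ is called at rate $\gamma_j/\ell$ whenever a slower routine or the main loop is active. Counting the interruptions by faster routines, the next such call comes after mean time at most $e\ell/\gamma_j$. It lasts for mean time at most $e/\gamma_j$.

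The total is at most $e(\ell+3)/\gamma_j\le3.5\,\ell/\gamma_j$. So, whatever the past, an interval of length $7\ell/\gamma_j$ contains a complete call with probability at least $1/2$. By Hoeffding's inequality, $8m$ such intervals contain at least $2m$ complete calls, except with probability $e^{-m}$. With $t^*=56m\ell/\gamma_j$ we conclude that
\begin{equation}\label{eq:tail}
\Pr\nolimits_\mu\{A_i\text{ is not visited in internal time }[0,t^*]\}\le2b+2(10/11)^m.
\end{equation}

\emph{From internal time to stages.} Let $\mu'$ be the stationary law of the configuration just after a control is applied. Controls are applied at total stationary rate $1/2$. Since $y_r\le x$ and $\partial x=0$, they lead into any given configuration at a rate at most its $\mu$-mass. Hence $\mu'\le2\mu$.

In every configuration, controls are applied at rate at most $1$. By the Poisson tail bound, more than $2t^*$ stages elapse in internal time $t^*$ with probability at most $e^{-t^*/3}\le(10/11)^m$. Together with \eqref{eq:tail}, this gives
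\begin{equation}\label{eq:stage}
\Pr\nolimits_{\mu'}\{\tau_{A_i}(0)>2t^*\}\le4b+5(10/11)^m.
\end{equation}
As $2t^*\le2^{30}\ell^6m2^j$, the ergodic theorem yields item 2.

\emph{The mean.} Put $\Theta=2^{30}\ell^6$, and note that $(10/11)^{8\ell}\le2^{-\ell}$. We integrate the tail of $\tau_{A_i}(0)$. Between $8\ell\Theta2^j$ and $8\ell\Theta2^{j+1}$, for $j<d$, we use \eqref{eq:stage} with $m=8\ell$. Beyond $8\ell\Theta2^d$ we use it with $j=d$, where $b=0$ by \eqref{eq:conn}. This gives
\[
\mathbb E_{\mu'}\tau_{A_i}(0)\le8\ell\Theta\Big(1+\sum_{j<d}2^j\big(1600\,\ell\,p_x(A_i,2^j)+5\cdot2^{-\ell}\big)\Big)+\Theta2^d\sum_{m\ge8\ell}5(10/11)^m.
\]
Since $d\le\ell$, item 3 follows from the ergodic theorem.
\end{proof}

\section{Synthesizing a policy under LTL constraints}\label{sec:ltl}

\subsection{The product MDP}\label{sec:prod}

The product $\mathcal P=\mathcal M\times\mathcal R_\phi$ runs the automaton on the labels produced by $\mathcal M$. The automaton is deterministic, so runs and policies of $\mathcal P$ correspond to those of $\mathcal M$. We lift $g$, $S_\pi$ and the regions to $\mathcal P$ without renaming them. The regions do not enter the automaton.

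An \emph{end component} is a set of states, each with a nonempty set of controls, that is closed and strongly connected under those controls. For each Rabin pair $(L,K)$, consider the maximal end components among those that avoid $L$. Those that meet $K$ are the \emph{accepting maximal end components} (AMECs). The \emph{diameter} of an AMEC is the maximum, over ordered pairs of its states, of the least expected number of stages needed to go from one to the other inside it.

We use the following standard facts \cite{BK}. The AMECs and their diameters can be computed in polynomial time. Under any policy, almost every run that satisfies $\phi$ eventually uses only the pairs of some AMEC. A run that stays in an AMEC and visits all its states infinitely often satisfies $\phi$.

\subsection{Optimizing the cost per cycle}

Put $\eta=\varepsilon/(2\kappa nD)$ and $d=\lceil\log_2(nD/\eta)\rceil$. The algorithm has four steps.

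\begin{enumerate}
\item For each AMEC $\cC$ that meets every $A_i$, solve the following linear program on $\cC$, in which $\nu(v)=\sum_ux(v,u)$:
\begin{equation}\label{eq:lp}
\begin{aligned}
\lambda_\cC=\min\ &\textstyle\sum_eg(e)x(e)\\
\text{subject to }\ &x\ge0,\quad\partial x=0,\quad\nu(S_\pi)=1,\\
&(\theta_{ij},q_{ij})\ge0\text{ satisfies \eqref{eq:cert} for }(A_i,2^j)&&(1\le i\le k,\ 0\le j\le d),\\
&\textstyle\sum_{j}2^j\sum_vq_{ij}(v)\le2W_i\sum_ex(e)&&(1\le i\le k).
\end{aligned}
\end{equation}
Call $\cC$ \emph{good} if it meets every $A_i$ and this program is feasible.

\item Consider the policies that almost surely stop at a state of a good AMEC $\cC$ and then pay $\lambda_\cC$. If there is none, report $J^\star=\infty$. Otherwise compute a stationary one with the least expected payment $\lambda^\star$. This is a standard reachability linear program.

\item For each good $\cC$, rescale an optimal $x$ to total mass $1$. Order the states of $\cC$ cyclically, and add up the expected pair counts of fastest policies from each state to the next. Rescale this sum to a frequency vector $x^\circ$. (If $\cC$ has one state, let $x^\circ=x$.) Put $x_\cC=(1-\eta)x+\eta x^\circ$.

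\item Follow the policy of step 2. When it stops in $\cC$, switch to the policy of Theorem \ref{thm:sim} for $\cC$ and $x_\cC$.
\end{enumerate}

\begin{proposition}\label{prop:relax}
If $J^\star<\infty$, then step 2 finds a policy and $\lambda^\star\le J^\star$.
\end{proposition}

\begin{proof}
Take a policy that is feasible for Problem \ref{prob:main} and has $J<\infty$. Let $X$ be the limit inferior of $\sum_{t\le N}g(s_t,u_t)/C(N)$. By Fatou's lemma, $\mathbb EX\le J$, so $X$ is finite almost surely.

Almost every run ends in an AMEC $\cC$, which meets every $A_i$ because $w(A_i)<\infty$. Choose a sequence of values of $N$ along which the ratio tends to $X$ and the empirical frequencies converge to some $x$. Then $x$ is supported on $\cC$. Since the costs are positive, $\nu(S_\pi)>0$ and $X=\sum_eg(e)x(e)/\nu(S_\pi)$. By Proposition \ref{prop:lower}, the vector $x/\nu(S_\pi)$, with its rescaled certificates, is feasible for \eqref{eq:lp}. Hence $\cC$ is good and $\lambda_\cC\le X$.

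In particular, the good AMECs are reached almost surely after every history of positive probability. Let $\lambda^\star(s)$ be the optimal value of the stopping problem from $s$. It is finite at all states that the policy can visit. By the Bellman inequality, $\lambda^\star(s_t)$ is a bounded submartingale. Its limit is at most $\lambda_\cC\le X$, because stopping is allowed at every state of $\cC$. Therefore $\lambda^\star\le\mathbb EX\le J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:relax}, a report that $J^\star=\infty$ is correct. Suppose that a policy is returned, and fix a good $\cC$.

The sum formed in step 3 has mass at most $nD$. Its partial sums around the cycle route a unit mass from any state to any other. Hence any distribution on $\cC$ can be routed to any one state by a flow $\theta\le nD\,x^\circ\le2^dx_\cC$. It follows that $x_\cC$ satisfies \eqref{eq:conn}, and that $p_{x^\circ}(A_i,T)=0$ for $T\ge nD$. By convexity,
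\[
\sum_{j\le d}2^jp_{x_\cC}(A_i,2^j)\le2W_i+2nD\eta\le3W_i.
\]
Since $\ell=O(\log(2nD\kappa/\varepsilon))$, Theorem \ref{thm:sim} gives the bound on $w(A_i)$. It also shows that all states of $\cC$ are visited infinitely often, so $\phi$ holds almost surely.

After the switch in $\cC$, the ratio of cost to cycles converges almost surely to the corresponding ratio for $x_\cC$. This ratio is at most
\[
\lambda_\cC\Big(1+\frac{\eta\kappa}{1-\eta}\Big)\le(1+\varepsilon)\lambda_\cC.
\]
The controlled process is a finite Markov chain that can reach $S_\pi$ from each of its reachable states. So there is $c>0$ such that $C(N)\ge cN$, except with probability exponentially small in $N$. The ratio never exceeds $(N+1)\max g$, and it is therefore uniformly integrable. Thus $J\le(1+\varepsilon)\lambda^\star\le(1+\varepsilon)J^\star$.

Finally, $\log D$, and hence $\ell$, is polynomial in the input length. All steps therefore take expected polynomial time.
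\end{proof}

\begin{remark}[Complexity]
The policy is stored as the tables of Definition \ref{def:routine}. Besides the automaton state and the chosen AMEC, its memory holds at most $d+1$ mode indices. Internal events have total rate at most $4$, so there are at most $8$ of them per stage in the long run.

Some polylogarithmic slack is needed even on undirected trees. Halperin and Krauthgamer \cite{HK} showed that, for every $\delta>0$, the optimum $\mathrm{OPT}$ of the group Steiner problem on a rooted tree cannot be approximated in polynomial time within $\log^{2-\delta}$ of the input size, unless NP has quasi-polynomial Las Vegas algorithms. After rounding and subdivision we may assume unit lengths. Take the groups and the root as regions, and let $W^\star\ge1$ be the infimum of the feasible common bounds. Walking around an optimal tree shows that $W^\star\le2\,\mathrm{OPT}$. Conversely, if $W$ is feasible, then by Markov's inequality some window of $8W$ steps meets the root and half of any given family of groups. Hence $\mathrm{OPT}=O(W^\star\log2k)$. Under the same assumption, no deterministic polynomial-time algorithm approximates $W^\star$ within $\log^{1-\delta}$ of the input size.
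\end{remark}

\section{Case study}\label{sec:case}

We consider patrolling on a graph, where each control traverses one edge in one stage.

First let the graph be a corridor $0,1,\dots,M$, with the two ends as regions. Walking back and forth gives both a mean waiting time below $M$. Now take a stationary randomized policy that visits both ends infinitely often. It defines a birth--death chain. Let $c_a$ be its stationary flow from $a-1$ to $a$, so that $\sum_ac_a=1/2$, and let $b_a=\nu\{a,\dots,M\}$. The mean passage time from $a$ to $a-1$ is $b_a/c_a$, and that from $a-1$ to $a$ is $(1-b_a)/c_a$. Hence
\[
w(\{0\})+w(\{M\})=\sum_{a=1}^M\frac{b_a^2+(1-b_a)^2}{c_a}\ge\frac12\sum_{a=1}^M\frac1{c_a}\ge M^2.
\]
So the usual conversion of frequencies into a stationary policy loses a factor linear in $M$, however the frequencies are chosen. Theorem \ref{thm:main} gives mean waiting times $O(M\log^8M)$.

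On graphs, the tail bound of Theorem \ref{thm:sim} also controls the longest time between visits, which is the criterion of \cite{AFS}. The next result allows directed edges and arbitrary regions. Its running time is polynomial in the numerical values of the deadlines.

\begin{corollary}\label{cor:graph}
Consider a directed graph with edge set $E$, unit lengths, regions $A_1,\dots,A_k$ and positive integers $T_1,\dots,T_k$. Put $N=2|E|k\max_iT_i$. Suppose that some infinite walk meets each $A_i$ in every $T_i$ consecutive steps. Then, in expected time polynomial in $N$, one can find a closed walk whose repetition meets each $A_i$ in every $O(\log^7N)\,T_i$ consecutive steps.
\end{corollary}

\begin{proof}
Round the $T_i$ up to powers of two. By Proposition \ref{prop:lower}, some strongly connected component has a frequency vector $x$ with $p_x(A_i,T_i)=0$ for all $i$. We find one by linear programming. Mix it with $x^\circ$ as in step 3, now with $\eta=N^{-c}$ for a large constant $c$, and take $d=\lceil\log_2(N^2/\eta)\rceil$. The mixture $x'$ satisfies \eqref{eq:conn} and $p_{x'}(A_i,T_i)\le\eta$. Also $\ell=O(c\log N)$ and $2^{-\ell}\le\eta$.

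Start the policy of Theorem \ref{thm:sim} from $\mu'$. To sample this law, draw a configuration from $\mu$, apply each control with probability equal to its rate, and start again if none is applied. Put $\sigma=2^{33}\ell^7$ and $R=\sigma\max_iT_i+1$. By \eqref{eq:stage} with $m=8\ell$, each event $\tau_{A_i}(t)>\sigma T_i$ has probability $O(\ell\eta)$. The probability that it occurs for some $i$ and some $t\le|E|R$ is $O(N\ell^8\eta)$, which is below $1/2$ when $c$ is large. We sample until it does not occur.

Two of the stages $0,R,\dots,|E|R$ share a vertex. The closed walk between them has length at least $R$, so it meets every region. When it is repeated, the gaps for $A_i$ are $O(\sigma T_i)$, including those across the junction.
\end{proof}

\section{Conclusions}\label{sec:conc}

We have shown that the long-run frequencies of a policy determine, up to a polylogarithmic factor, how quickly all sets of states can be served together. As a result, the average cost per cycle can be nearly minimized in expected polynomial time under an LTL constraint, given as a DRA, and any number of polylogarithmically relaxed waiting-time constraints.

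The exponent $8$ and the constants come from a proof that makes no attempt to optimize them, and the construction has not been tested numerically. It remains open to find the correct exponent, and to decide whether the dependence on the diameter can be removed.

\end{document}
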